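# CONTINUOUS CONVEX SETS AND ZERO DUALITY GAP IN REFLEXIVE SPACES: AN EXACT DENSITY THRESHOLD

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Call a closed convex set *gap-free* if it is never the feasible set of a program with a duality gap, the objective being real-valued, continuous and convex, and the finitely many constraints convex and lower semi-continuous. We prove that the gap-free subsets of a reflexive Banach space are precisely the cylinders over finite-dimensional continuous convex sets if and only if the density of the space is less than a cardinal $\theta$, the same for all reflexive spaces. This description is true in separable spaces, false in $\ell^2(\mathfrak c)$, and independent of ZFC in $\ell^2(\aleph_1)$.

We also prove that the Clark–Duffin theorem fails for every weakly compact feasible set in every infinite-dimensional Banach space, and yet holds for the unit ball of a suitable non-separable one.

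2020 *Mathematics Subject Classification.* 49N15, 90C25, 46B26, 03E17.

*Key words and phrases.* duality gap, continuous convex sets, Clark–Duffin theorem, reflexive spaces, non-meagre sets.

## 1. INTRODUCTION

This paper asks when the shape of the feasible set alone excludes a duality gap in a convex program posed on a Banach space.

In a Euclidean space, compactness is enough, by the Clark–Duffin theorem [7]. Ernst and Volle [8, Theorem 7] found the exact condition when extended-valued objectives are allowed: the feasible set must be continuous in the sense of Gale and Klee. For such objectives we show that, in infinite dimension, only the whole space has this property. We therefore work with real-valued continuous objectives.

There is then a natural candidate for the answer, namely the preimages of continuous convex sets under operators of finite rank. Our main result says that in a reflexive space this answer is correct exactly when the density of the space is below a threshold $\theta$. The threshold does not depend on the geometry of the space. Whenever the least size of a non-meagre set of reals is smaller than $\aleph_\omega$, it equals $\theta$.

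### 1.1. Basic notions and definitions for convex programs.

Throughout, $X$ is a real Banach space, $X^*$ is its dual, and $\operatorname{dens}X$ is the least cardinality of a dense subset. We write $\Gamma_0(X)$ for the proper convex lower semi-continuous functions on $X$. A closed convex set $C$ has indicator function $\iota_C$, support function $\sigma_C$, recession cone $C^\infty$ and lineality space $C^\infty\cap(-C^\infty)$. The notation $C_k\downarrow A$ means that $(C_k)_{k\ge1}$ is a decreasing sequence of closed convex sets with intersection $A$.

Given $f,g_1,\dots,g_n\in\Gamma_0(X)$ such that the feasible set $A=\bigcap_i[g_i\le0]$ is non-empty, consider
$$P(f,g_i):\ \inf_A f,\qquad\qquad D(f,g_i):\ \sup_{r_1,\dots,r_n\ge0}\ \inf_X\Big(f+\sum_{i=1}^n r_ig_i\Big),$$
where $0\cdot(+\infty)=+\infty$. The second value never exceeds the first, and the program has a *duality gap* when they differ.

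**Example 1.** On $\ell^2$, let $f(x)=\sum_m x_m/m$ and $g(x)=\sum_m(x_m/m)^2$. The feasible set is $\{0\}$, but $\inf(f+rg)=-\infty$ for all $r\ge0$.

A non-empty closed convex subset $C$ of $\mathbb R^d$ is *continuous* if it has no boundary ray and no asymptote [11]. Equivalently, every half-line whose direction is a non-null vector of $C^\infty$ meets $C$ (see [8, Lemma 1]).

A Banach space is *weakly compactly generated* (WCG) if it is the closed linear span of a weakly compact set. Separable spaces, reflexive spaces and quotients of WCG spaces are WCG. We use two consequences of the work of Amir and Lindenstrauss [1] (see also [12]). First, a WCG space has a linearly dense family $(z_\alpha)$ such that $(\varphi(z_\alpha))_\alpha$ vanishes at infinity for every $\varphi\in X^*$. Second, it has a Markushevich basis, that is, a biorthogonal system whose vectors are linearly dense and whose functionals separate points.

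Finally, $\mathfrak c$ is the cardinality of $\mathbb R$, and $\operatorname{non}(\mathcal M)$ is the least cardinality of a non-meagre subset of $\mathbb R$.

### 1.2. Statement of the problem and plan of the paper.

**Definition 1.** A non-empty closed convex set $A\subset X$ is *gap-free* if $P(f,g_i)$ has no duality gap whenever $f:X\to\mathbb R$ is convex and continuous, $g_1,\dots,g_n\in\Gamma_0(X)$, and $A$ is the feasible set.

**Definition 2.** A *continuous cylinder* is a set $T^{-1}(C)$, where $T:X\to\mathbb R^d$ is a continuous linear surjection, $d\ge0$, and $C$ is a continuous convex set.

**Definition 3.** An infinite cardinal $\kappa$ is *guessing* if there is a family of at most $\kappa$ sequences in $\kappa$ such that every sequence in $\kappa$ agrees with some member of the family at infinitely many places. The least guessing cardinal is denoted by $\theta$.

Continuous cylinders are gap-free, and the problem is to decide whether there are other gap-free sets. Section 2 shows that there are none in WCG spaces of density less than $\theta$ (Theorem 1), and constructs one in every reflexive space of density at least $\theta$ (Theorem 2). Section 3 contains the resulting characterization and its applications. The facts about $\theta$ are proved in the Appendix. We work in ZFC.

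The closest earlier result is [8, Theorem 7]; the method of that paper was extended to saddle functions in [4]. Infinite-dimensional criteria such as those of [5, 15] concern the functions in the program, and not the feasible set alone. Continuous sets in reflexive spaces were studied in [9], in connection with attainment and separation. We know of no previous description of gap-free sets in infinite dimension.

Several ideas are borrowed. Brian and Stuart [6] used non-meagre sets to build small barrelled spaces, and Sobota [18] applied Dvoretzky's theorem to the corresponding lower bound. The alternative that ends the proof of Theorem 1 adapts a known argument on $\operatorname{non}(\mathcal M)$ (see [13]). Attaching a prescribed functional to each member of a biorthogonal system is a device from renorming theory [16]. Lemma 2 is a statement of (I)-generation in the sense of Fonf and Lindenstrauss [10].

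## 2. GAP-FREE SETS IN BANACH SPACES

We begin by removing the functions from Definition 1.

**Proposition 1.** *For a non-empty closed convex set $A\subset X$, the following statements are equivalent.*

*i) $A$ is gap-free.*

*ii) There is no duality gap in any program with feasible set $A$, a continuous linear objective and one Lipschitz convex constraint.*

*iii) If $C_k\downarrow A$, then $\sigma_{C_k}(\varphi)\to\sigma_A(\varphi)$ for all $\varphi\in X^*$.*

*Proof of Proposition 1.* The implication $i)\Rightarrow ii)$ is trivial.

$ii)\Rightarrow iii)$. If $iii)$ fails, there are $C_k\downarrow A$, $\varphi\in X^*$, $\varepsilon>0$ and $x_k\in C_k$ with $\varphi(x_k)\ge\sigma_A(\varphi)+\varepsilon$. Set
$$g=\sum_{m\ge1}\frac{2^{-m}}{1+\max_{k\le m}\operatorname{dist}(x_k,A)}\ \operatorname{dist}(\cdot,C_m).$$
This function is convex and Lipschitz, $[g\le0]=A$, and $g(x_k)\le2^{-k}$. Hence $\inf_X(-\varphi+rg)\le-\sigma_A(\varphi)-\varepsilon$ for every $r\ge0$, and $P(-\varphi,g)$ has a gap.

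$iii)\Rightarrow i)$. We may assume that $\mu=\inf_Af$ is finite. Since $f$ is continuous, the sandwich theorem gives a continuous affine function $\ell\le f$ with $\ell\ge\mu$ on $A$. Let $s<\mu$ and $C_k=\bigcap_i[g_i\le1/k]$. By $iii)$, there is $k$ such that $f\ge\ell\ge s$ on $C_k$. The constraints $g_i-1/k$ satisfy Slater's condition, so there are $r_i\ge0$ with $f+\sum_ir_i(g_i-1/k)\ge s$ on $X$. The dual value is thus at least $s$. □

Say that $\Delta\subset X^*$ *determines* $A$ if $A=\{x:\psi(x)\le\sigma_A(\psi)\ \ \forall\psi\in\Delta\}$.

**Lemma 1.** *Let $A$ be gap-free and determined by $\Delta$. If a sequence $(x_k)$ satisfies $\limsup\psi(x_k)\le\sigma_A(\psi)$ for every $\psi\in\Delta$, then it does so for every $\psi\in X^*$.*

*Proof of Lemma 1.* Let $C_k$ be the closed convex hull of $A\cup\{x_m:m\ge k\}$. Then $\sigma_{C_k}\to\sigma_A$ on $\Delta$, so $C_k\downarrow A$, and Proposition 1 applies. □

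**Proposition 2.** *Let $A\subset X$ be non-empty, closed and convex.*

*a) If $L$ is a closed subspace of the lineality space of $A$, then $A$ is gap-free if and only if its image in $X/L$ is gap-free.*

*b) Every continuous cylinder is gap-free.*

*c) If $A$ is gap-free and its lineality space has finite codimension, then $A$ is a continuous cylinder.*

*Proof of Proposition 2.* Every closed convex set containing $A$ is invariant under $L$, and its support function is $+\infty$ outside $L^\perp$. So $a)$ follows from Proposition 1. Point $b)$ follows from $a)$ and [8, Theorem 7], by which continuous subsets of $\mathbb R^d$ are gap-free.

For $c)$, we may assume by $a)$ that $X$ is finite-dimensional and that $A$ contains no line. Suppose that a half-line of direction $v\in A^\infty\setminus\{0\}$ misses $A$. Separation gives $\varphi\ne0$ with $\sigma_A(\varphi)<\infty$ and $\varphi(v)\ge0$. Pick $y$ with $\varphi(y)>\sigma_A(\varphi)$.

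As $-v\notin A^\infty$, the set $\Delta=\{\psi:\sigma_A(\psi)<\infty,\ \psi(v)<0\}$ has an element $\psi_0$. If $\psi(x)>\sigma_A(\psi)$, then for small $t>0$ the functional $\psi+t\psi_0$ satisfies the same inequality and belongs to $\Delta$. Thus $\Delta$ determines $A$, and the sequence $x_k=y+kv$ contradicts Lemma 1. □

The next two statements, proved in the Appendix, contain all the set theory that we need.

**Proposition 3.** *For an infinite cardinal $\kappa$, the following statements are equivalent.*

*i) $\kappa$ is guessing.*

*ii) $\kappa\ge\operatorname{non}(\mathcal M)$, and there is a family of at most $\kappa$ countable subsets of $\kappa$ such that every infinite subset of $\kappa$ has an infinite intersection with one of them.*

*iii) There is a family $\mathcal F\subset\kappa^{\mathbb N}$ of cardinality at most $\kappa$, stable under changing finitely many terms, with the following property. For every $h\in\kappa^{\mathbb N}$ and every sequence of pairwise disjoint finite intervals of $\mathbb N$, some member of $\mathcal F$ coincides with $h$ on infinitely many of these intervals.*

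*Moreover, $\theta$ has uncountable cofinality, $\operatorname{non}(\mathcal M)\le\theta\le\mathfrak c$, and $\theta=\operatorname{non}(\mathcal M)$ if $\operatorname{non}(\mathcal M)<\aleph_\omega$.*

**Proposition 4.** *Let $(m_k)_{k\ge1}$ be positive integers. Let $\mathcal S$ be a family of fewer than $\operatorname{non}(\mathcal M)$ sequences $(S(k))_{k\ge1}$ of subsets of $\mathbb N$ with $|S(k)|\le m_k$. Then there is a sequence $h$ in $\mathbb N$ such that, for each $S\in\mathcal S$, $h(k)\notin S(k)$ for all large $k$.*

### 2.1. Spaces of density less than $\theta$.

**Theorem 1.** *In a WCG space of density less than $\theta$, and in particular in a separable Banach space, every gap-free set is a continuous cylinder.*

*Proof of Theorem 1.* By Proposition 2, it is enough to reach a contradiction when $X$ is infinite-dimensional and the gap-free set $A$ contains no line. Assume that $0\in A$, and set
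$$\kappa=\operatorname{dens}X,\qquad K=\{\varphi\in X^*:\|\varphi\|\le1,\ \sigma_A(\varphi)\le1\},\qquad p(x)=\sup_{\varphi\in K}|\varphi(x)|.$$
The set $K$ is convex and weak$^*$ compact, and it contains a positive multiple of each functional bounded above on $A$. Since $A$ contains no line, $p$ is a norm.

The open half-spaces $[\psi>\sigma_A(\psi)]$, $\psi\in K$, cover $X\setminus A$. The topology of $X$ has a base of cardinality $\kappa$, so some $\Delta\subset K$ with $|\Delta|\le\kappa$ determines $A$.

Suppose that $\psi(x_k)\to0$ for all $\psi\in\Delta$. Lemma 1, applied to $(x_k)$ and to $(-x_k)$, shows that $(x_k)$ is pointwise bounded on $K$. By the Banach–Steinhaus theorem for compact convex sets [17, Theorem 2.9], it is uniformly bounded on $K$. It therefore suffices to find a sequence such that
$$p(x_k)\to\infty,\qquad \psi(x_k)\to0\quad\forall\psi\in\Delta. \tag{1}$$

If $\kappa=\aleph_0$, enumerate $\Delta$, and take for $x_k$ a vector with $p(x_k)=k$ annihilated by the first $k$ functionals.

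Let now $\kappa$ be uncountable. Fix non-null vectors $(z_\alpha)_{\alpha<\kappa}$ such that $(\varphi(z_\alpha))_\alpha\in c_0(\kappa)$ for all $\varphi\in X^*$. Since $\kappa$ is not guessing, one of the two conditions in point $ii)$ of Proposition 3 fails.

• Case $a)$: the second condition fails. The sets $\{\alpha:\psi(z_\alpha)\ne0\}$, $\psi\in\Delta$, are countable. Hence there are distinct indices $\alpha_1,\alpha_2,\dots$ of which only finitely many lie in each of these sets. The vectors $x_k=kz_{\alpha_k}/p(z_{\alpha_k})$ satisfy (1).

• Case $b)$: $\kappa<\operatorname{non}(\mathcal M)$. As $\kappa$ is uncountable, $p(z_\alpha)$ is bounded away from zero on an infinite set of indices. Normalizing, we obtain a weakly null sequence $(u_m)_{m\in\mathbb N}$ with $p(u_m)=1$. For $\chi\in\Delta$ and $k\ge1$, choose an integer $b_\chi(k)\ge1$ such that
$$|\chi(u_m)|\le k^{-2}\qquad\forall m\ge b_\chi(k). \tag{2}$$
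Dvoretzky's theorem, applied to the norm $p$, gives for each $d\ge1$ vectors $w_{d,0},\dots,w_{d,d-1}$ such that
$$\|t\|_2\le p\Big(\sum_it_iw_{d,i}\Big)\le2\|t\|_2\qquad\forall t\in\mathbb R^d.$$
For $\psi\in\Delta$ we have $|\psi|\le p$, whence $\sum_i\psi(w_{d,i})^2\le4$. Thus, for $\psi,\chi\in\Delta$, the set
$$S_{\psi,\chi}(k)=\{i<b_\chi(k):\ |\psi(w_{b_\chi(k),i})|>k^{-2}\}$$
has at most $4k^4$ elements. Let $h$ be given by Proposition 4 for the family of all the $S_{\psi,\chi}$.

If for each $\chi\in\Delta$ we have $h(k)\ge b_\chi(k)$ for all large $k$, then $x_k=k\,u_{h(k)}$ satisfies (1), by (2). Otherwise, for some $\chi$, the inequality $h(k)<b_\chi(k)$ holds for infinitely many $k$. Along these $k$, set $x_k=k\,w_{b_\chi(k),h(k)}$. Then $p(x_k)\ge k$, and for each $\psi\in\Delta$ we have $|\psi(x_k)|\le1/k$ eventually. Again (1) holds. □

### 2.2. Reflexive spaces of density at least $\theta$.

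Throughout this subsection, $X$ is reflexive and $\operatorname{dens}X\ge\theta$. We first construct a seminorm on $X$.

Choose a closed subspace $Y$ of $X^*$ of density $\theta$, and a Markushevich basis $(y_\alpha)$ of $Y$ with $\|y_\alpha\|=1$. By reflexivity, its coefficient functionals extend to vectors $e_\alpha\in X$. A weak cluster point of a sequence of distinct $y_\alpha$ lies in $Y$ and vanishes on every $e_\alpha$, so it is zero. Hence
$$\text{every sequence of distinct }y_\alpha\text{ is weakly null.} \tag{3}$$
Since $\theta$ has uncountable cofinality, we may restrict the indices to a set $\Lambda$ of cardinality $\theta$ on which $\|e_\alpha\|$ is bounded. Write $x(\alpha)=y_\alpha(x)$. By (3), $(x(\alpha))_{\alpha\in\Lambda}\in c_0(\Lambda)$. We denote the norm of this element by $\|x\|_\infty$.

The set $Q=\{\sum_{\alpha\in\Lambda}c_\alpha y_\alpha:\|c\|_1\le1\}$ is the image of the unit ball of $\ell^1(\Lambda)$ under an adjoint operator, so it is weakly compact. For $j\in\mathbb N=\{0,1,\dots\}$, put
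$$B_j=\{\varphi\in Q:\|\varphi\|\le2^{-j}\},\qquad M_j=\sigma_{B_j},\qquad q=\sum_{j\ge0}M_j,\qquad B=\Big\{\sum_{j\ge0}b_j:\ b_j\in B_j\Big\}.$$
The set $B$ is convex, symmetric and weakly compact, being a continuous image of $\prod_jB_j$. It contains $Q=B_0$, and $\sigma_B=q$. Moreover,
$$M_j(x)\le M_0(x)=\|x\|_\infty\le q(x)\le2\|x\|. \tag{4}$$

**Lemma 2.** *There is a non-empty set $\Psi\subset B$ of cardinality at most $\theta$ with the following property. If $(u_k)$ is $q$-bounded and $\limsup\psi(u_k)\le1$ for all $\psi\in\Psi$, then $\limsup b(u_k)\le1$ for all $b\in B$.*

*Proof of Lemma 2.* Let $E_j$ be the set of elements of $B_j$ that are finite rational combinations of the $y_\alpha$. It has cardinality $\theta$. Identifying each $E_j$ with $\theta$, we take $\mathcal F\subset\prod_jE_j$ as in point $iii)$ of Proposition 3. Set $\Psi=\{\sum_j\xi_j:\xi\in\mathcal F\}$.

Let $q(u_k)\le\rho$ with $\rho>0$, let $b=\sum_jb_j\in B$, and let $\varepsilon>0$. After passing to a subsequence, we may assume that $b(u_k)$ converges to its original upper limit $c$, and that $M_j(u_k)\to m_j$ for each $j$. By Fatou's lemma, $\sum_jm_j\le\rho$.

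Shrinking $b_j$ slightly and then approximating its coefficients in $\ell^1$, we find $h_j\in E_j$ with $|b_j(x)-h_j(x)|\le2^{-j-1}\varepsilon\|x\|_\infty/\rho$ for all $x$. So $\hat h=\sum_jh_j$ satisfies $|b(u_k)-\hat h(u_k)|\le\varepsilon$.

Choose $J_0$ with $\sum_{j\ge J_0}m_j<\varepsilon$. Then choose $k_1<k_2<\dots$ and $J_0<J_1<\dots$ inductively, first $k_i$ and then $J_i$, so that
$$\sum_{J_0\le j<J_{i-1}}M_j(u_{k_i})<\varepsilon,\qquad\sum_{j\ge J_i}M_j(u_{k_i})<\varepsilon.$$
Some $\xi\in\mathcal F$ coincides with $(h_j)$ on $[0,J_0)$ and on infinitely many of the intervals $[J_{i-1},J_i)$. For these values of $i$, the functional $\psi=\sum_j\xi_j$ satisfies $|\psi(u_{k_i})-\hat h(u_{k_i})|\le4\varepsilon$. Hence $c\le1+5\varepsilon$. □

**Theorem 2.** *Every reflexive space of density at least $\theta$ contains a symmetric gap-free set with non-empty interior whose lineality space has infinite codimension. In $\ell^2(\theta)$, this set can be chosen to contain no half-line.*

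*Proof of Theorem 2.* Enumerate $\Psi$ as $(\psi_\alpha)_{\alpha\in\Lambda}$, listing each element uncountably many times. Define
$$\lambda=3\sup_{\alpha\in\Lambda}q(e_\alpha),\qquad\ell_\alpha=\psi_\alpha+\lambda y_\alpha,\qquad N=\sup_{\alpha\in\Lambda}|\ell_\alpha|,\qquad A=[N\le1].$$
By (4), $3\le\lambda<\infty$ and $N\le(1+\lambda)q$. So $A$ is a closed convex symmetric neighbourhood of $0$. Fix a sequence $C_k\downarrow A$. We verify point $iii)$ of Proposition 1 in four steps.

• *Step 1. If $u_k\in C_k$ and $(u_k)$ is $q$-bounded, then $\limsup|\ell_\alpha(u_k)|\le1$ for every $\alpha$.*

We have $\ell_\alpha(e_\alpha)\ge2\lambda/3$, and $|\ell_\beta(e_\alpha)|\le\lambda/3$ for $\beta\ne\alpha$. Thus $a=e_\alpha/\ell_\alpha(e_\alpha)$ satisfies $\ell_\alpha(a)=1$ and $|\ell_\beta(a)|\le1/2$.

Let $N(u_k)\le\rho$, and suppose that $\ell_\alpha(u_k)\ge1+\gamma$ for infinitely many $k$, with $\gamma>0$. For these $k$ and for $0<t<1$, put
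$$w_k=\frac{(1+t\gamma)a-tu_k}{1-t}.$$
Then
$$\frac{1-t\rho}{1-t}\le\ell_\alpha(w_k)\le1,\qquad|\ell_\beta(w_k)|\le\frac{(1+t\gamma)/2+t\rho}{1-t}\quad(\beta\ne\alpha).$$
So $w_k\in A$ for some small $t$ independent of $k$. Consequently $(1+t\gamma)a=(1-t)w_k+tu_k$ belongs to infinitely many $C_k$, and hence to $A$. This is absurd, since $\ell_\alpha(a)=1$. The same argument applies to $-\ell_\alpha$.

• *Step 2. For the same sequences, $\limsup b(u_k)\le1$ for every $b\in B$.*

Only countably many $\alpha$ satisfy $u_k(\alpha)\ne0$ for some $k$. Given $\psi\in\Psi$, choose $\alpha$ outside this set with $\psi_\alpha=\psi$. Then $\psi(u_k)=\ell_\alpha(u_k)$ for all $k$, and we conclude by Step 1 and Lemma 2.

Applied to constant sequences in $A$, this also gives
$$\|\cdot\|_\infty\le q\le N. \tag{5}$$

• *Step 3. One of the sets $C_k$ is $q$-bounded.*

Suppose not. Since $0\in C_k$, there are vectors $v_k$ with $q(v_k)=1$ and $2^kv_k\in C_k$. For each $t>0$ we have $tv_k\in C_k$ for large $k$. Step 2, with $b=\pm y_\alpha$, then shows that $v_k(\alpha)\to0$ for every $\alpha$. We claim that
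$$\forall n\ge1\ \ \exists u_n\in C_n:\qquad q(u_n)=2,\qquad\|u_n\|_\infty\le1/n. \tag{6}$$

If $\liminf\|v_k\|_\infty=0$, take $u_n=2v_k$ for a suitable $k\ge n$.

Otherwise, $\|v_k\|_\infty\ge\gamma$ for all large $k$, with $0<\gamma\le1$. Since $v_k\to0$ coordinatewise, we can choose such indices $k_1<k_2<\dots$ so that the finite sets
$$G_i=\{\alpha:\ |v_{k_i}(\alpha)|>2^{-i-1}\gamma\},\qquad i\ge1,$$
are pairwise disjoint. Pick $\alpha_i\in G_i$ and $\varepsilon_i=\pm1$ with $\varepsilon_iv_{k_i}(\alpha_i)\ge\gamma$.

Fix $n$ and $J$. By (3) and Mazur's theorem, there are a finite set $I$ of integers $\ge n$ and a convex combination $\chi$ of the $\varepsilon_iy_{\alpha_i}$, $i\in I$, such that $\|\chi\|\le2^{-J}$. The vector
$$s=\sum_{i\in I}v_{k_i}=\sum_{i\in I}2^{-i}\,(2^iv_{k_i})$$
belongs to $C_n$, because $k_i\ge i\ge n$ and $0\in C_n$. The disjointness of the $G_i$ gives $\|s\|_\infty\le2$, and $\varepsilon_is(\alpha_i)\ge\gamma/2$ for $i\in I$. Therefore $\chi(s)\ge\gamma/2$. As $\chi\in B_j$ for every $j\le J$, it follows that $q(s)\ge(J+1)\gamma/2$. For large $J$, the vector $u_n=2s/q(s)$ satisfies (6), and the claim is proved.

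By (4) and (6), $M_j(u_n)\to0$ for each $j$. Choose inductively $n_1<n_2<\dots$ and $0=J_0<J_1<\dots$ such that
$$\sum_{j\notin[J_{i-1},J_i)}M_j(u_{n_i})\le\frac14 .$$
For $j\in[J_{i-1},J_i)$, pick $b_j\in B_j$ with $b_j(u_{n_i})=M_j(u_{n_i})$. Then $b=\sum_jb_j\in B$ satisfies $b(u_{n_i})\ge2-\frac14-\frac14$ for all $i$. This contradicts Step 2.

• *Step 4. $\sigma_{C_k}(\varphi)\to\sigma_A(\varphi)$ for every $\varphi\in X^*$.*

We may assume that $\sigma_A(\varphi)=1$. By the bipolar theorem and reflexivity, $\varphi$ is the limit of a sequence $\sum_\alpha t^m_\alpha\ell_\alpha$, where $t^m$ is finitely supported and $\|t^m\|_1\le1$. Passing to a subsequence, we assume that $t^m\to t$ coordinatewise. Then $\limsup\|t^m-t\|_1\le1-\|t\|_1$. For each $x\in X$,
$$\sum_\alpha(t^m_\alpha-t_\alpha)x(\alpha)\to0,\qquad\sum_\alpha(t^m_\alpha-t_\alpha)\psi_\alpha(x)\le\|t^m-t\|_1\,q(x).$$
Hence $\varphi-\sum_\alpha t_\alpha\ell_\alpha\le(1-\|t\|_1)\,q$. Since $\sigma_B=q$, this means that
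$$\varphi=\sum_\alpha t_\alpha\ell_\alpha+(1-\|t\|_1)\,b\qquad\text{for some }b\in B. \tag{7}$$
Every sequence $u_k\in C_k$ is $q$-bounded by Step 3, and hence $N$-bounded. Steps 1 and 2, together with (7), give $\limsup\varphi(u_k)\le1$. Thus $\sigma_{C_k}(\varphi)\to1$.

We have proved that $A$ is gap-free. By (5), every $y_\alpha$ vanishes on the lineality space of $A$, which therefore has infinite codimension. In $\ell^2(\theta)$, take the canonical basis for both $(y_\alpha)$ and $(e_\alpha)$. Then $N$ is a norm by (5), so $A$ contains no half-line. □

## 3. THE THRESHOLD THEOREM AND APPLICATIONS

The lineality space of a continuous cylinder has finite codimension. Proposition 2 and Theorems 1 and 2 therefore give our main result.

**Theorem 3.** *For a reflexive Banach space $X$, the following statements are equivalent.*

*i) The gap-free subsets of $X$ are exactly the continuous cylinders.*

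*ii) $\operatorname{dens}X<\theta$.*

In particular, $i)$ fails in every reflexive space of density at least $\mathfrak c$. For the first uncountable densities, the criterion takes a classical form.

**Theorem 4.** *Let $X$ be reflexive of density $\aleph_n$, with $1\le n<\omega$. The following statements are equivalent.*

*i) The gap-free subsets of $X$ are exactly the continuous cylinders.*

*ii) Every set of $\aleph_n$ real numbers is meagre.*

*In particular, if ZFC is consistent, it neither proves nor refutes $i)$ for $X=\ell^2(\aleph_1)$.*

*Proof of Theorem 4.* Here $ii)$ is understood as $\aleph_n<\operatorname{non}(\mathcal M)$, that is, every set of at most $\aleph_n$ reals is meagre. By Proposition 3, this is equivalent to $\aleph_n<\theta$, and Theorem 3 applies. The continuum hypothesis implies $\operatorname{non}(\mathcal M)=\aleph_1$, while Martin's axiom with $\mathfrak c>\aleph_1$ implies $\operatorname{non}(\mathcal M)>\aleph_1$ (see [3]). □

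We turn to the Clark–Duffin theorem. The natural substitute for compactness in infinite dimension is weak compactness, but it has the opposite effect.

**Proposition 5.** *Let $A$ be a closed convex subset of an infinite-dimensional Banach space. Suppose that $S=A\cap[\varphi\ge c]$ is weakly compact for some $\varphi\in X^*$ and some real $c<\sigma_A(\varphi)$. Then $A$ is not gap-free.*

*Proof of Proposition 5.* Fix $a_0\in A$ with $\varphi(a_0)>c$. For $x\in A\setminus S$,
$$a_0+\frac{\varphi(a_0)-c}{\varphi(a_0)-\varphi(x)}\,(x-a_0)\in S.$$
This has two consequences. Every set $A\cap[\varphi\ge c']$ lies in a homothetic copy of $S$, and so is weakly compact. Also, there is $\rho>0$ with $\|x-a_0\|\le\rho\,(\varphi(a_0)-\varphi(x))$ on $A\setminus S$, so that $\varphi+\chi$ is bounded above on $A$ whenever $\|\chi\|\le1/\rho$.

Take a basic sequence in $\ker\varphi$, and let $Y_k$ be the closed span of its terms of index at least $k$. Then $\bigcap_kY_k=\{0\}$. Let $C_k$ be the closure of $A+Y_k$.

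If $x\in\bigcap_kC_k$, there are $a_k\in A$ with $\operatorname{dist}(x-a_k,Y_k)\to0$. Since $\varphi(a_k)\to\varphi(x)$, the sequence $(a_k)$ has a weak cluster point $a\in A$, and $x-a\in\bigcap_kY_k$. Thus $C_k\downarrow A$.

By Baire's theorem, some $\chi$ with $\|\chi\|\le1/\rho$ lies in none of the proper closed subspaces $Y_k^\perp$. Then $\sigma_{C_k}(\varphi+\chi)=+\infty$ for all $k$, while $\sigma_A(\varphi+\chi)$ is finite. Proposition 1 concludes the proof. □

**Theorem 5.** *a) In an infinite-dimensional Banach space, no weakly compact convex set is gap-free.*

*b) There is a WCG space of density $\theta$ whose closed unit ball is gap-free.*

*c) No infinite-dimensional WCG space of density less than $\theta$ contains a bounded gap-free set.*

*Proof of Theorem 5.* Point $a)$ is Proposition 5 with $\varphi=0$, and $c)$ follows from Theorem 1.

For $b)$, let $H=\ell^2(\theta)$, and let $A$ and $N$ be as at the end of the proof of Theorem 2. Let $Z$ be the completion of $(H,N)$, and $U$ its closed unit ball. The space $Z$ is generated by the unit ball of $H$, so it is WCG. Its density is $\theta$, because the vectors $e_\alpha$ are $1$-separated by (5).

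Let $C_k\downarrow U$ in $Z$. Then $C_k\cap H\downarrow A$ in $H$. Each $C_k$ is convex with non-empty interior, so $C_k\cap H$ is dense in $C_k$. Likewise, $A$ is dense in $U$. Hence, for $\varphi\in Z^*$,
$$\sigma_{C_k}(\varphi)=\sigma_{C_k\cap H}(\varphi|_H)\longrightarrow\sigma_A(\varphi|_H)=\sigma_U(\varphi).$$
By Proposition 1, $U$ is gap-free. □

Our last result concerns the class of programs used in [8], where the objective may take the value $+\infty$, possibly on the whole feasible set. It explains the continuity assumption in Definition 1.

**Theorem 6.** *Let $A$ be a non-empty closed convex subset of an infinite-dimensional Banach space $X$. The following statements are equivalent.*

*i) No program with $f,g_i\in\Gamma_0(X)$ and feasible set $A$ has a duality gap.*

*ii) $A=X$.*

*Proof of Theorem 6.* If $A=X$, null multipliers give the primal value.

Conversely, assume $i)$ and $A\ne X$. No non-empty closed convex set $G$ disjoint from $A$ can be at distance zero from $A$. Otherwise $P(\iota_G,\operatorname{dist}(\cdot,A))$ would have primal value $+\infty$ and dual value $0$.

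Choose $\varphi\ne0$ with $\sigma=\sigma_A(\varphi)$ finite, and $u$ with $\varphi(u)=1$. Put $S=A\cap[\varphi\ge\sigma-1]$. By Proposition 5, $S$ is not weakly compact.

• Case $a)$: $S$ is unbounded. Some $\chi\in X^*$ is unbounded above on $S$. By convexity, it is also unbounded above on each set $A\cap[\varphi\ge\sigma-1/k]$. Pick $a_k$ in this set with $\chi(a_k)\ge k$, and let $G$ be the closed convex hull of the points $z_k=a_k+2u/k$. Clearly $G$ is at distance zero from $A$.

Suppose that convex combinations $\sum_kt^m_kz_k$ converge to a point of $A$. Since $\varphi(z_k)\ge\sigma+1/k$, we get $t^m_k\to0$ for each $k$. But $\chi(z_k)\to+\infty$, so $\chi$ tends to $+\infty$ along these combinations, which is impossible. Hence $G\cap A=\emptyset$, a contradiction.

• Case $b)$: $S$ is bounded. By James's theorem [14], some $\chi\in X^*$ does not attain its supremum $\beta$ on $S$. Choose $a_k\in S$ such that $\chi(a_k)\to\beta$ and $\varphi(a_k)$ converges, say to $c\ge\sigma-1$. The operator $(\varphi,\chi)$ has finite rank, so it has closed range and is open onto that range. Therefore $G=[\varphi=c]\cap[\chi=\beta]$ is non-empty and $\operatorname{dist}(a_k,G)\to0$. A point of $G\cap A$ would maximize $\chi$ on $S$. So $G\cap A=\emptyset$, again a contradiction. □

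**Remark 1.** Theorem 3 is proved for reflexive spaces only, and Theorem 1 for WCG spaces only. We do not determine the least density of an arbitrary Banach space containing a gap-free set other than a continuous cylinder. Above the threshold, Proposition 1 is the only characterization of all gap-free sets that we give.

## 4. APPENDIX

Both proofs below rest on the following theorem of Bartoszyński [2] (see also [3, Section 5]).

**(B)** *The cardinal $\operatorname{non}(\mathcal M)$ is the least cardinality of a family in $\mathbb N^{\mathbb N}$ such that every element of $\mathbb N^{\mathbb N}$ agrees with some member of the family at infinitely many places.*

*Proof of Proposition 3.* $i)\Rightarrow ii)$. Take a family as in Definition 3. Replacing by $0$ all values outside $\mathbb N$ and using (B), we get $\kappa\ge\operatorname{non}(\mathcal M)$. Applying the definition to injective sequences shows that the ranges of the members of the family satisfy the second condition.

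$ii)\Rightarrow iii)$. The set of finite subsets of $\kappa$ has cardinality $\kappa$. Transfer to it the family given by $ii)$, add all singletons, and call the result $\mathcal H$. For $H\in\mathcal H$, let $S_H$ be the countable set $\mathbb N\cup\bigcup H$. Choose a non-meagre subset $\mathcal F_H$ of the Polish space $S_H^{\mathbb N}$ with cardinality $\operatorname{non}(\mathcal M)$. Let $\mathcal F$ consist of all finite modifications of elements of $\bigcup_H\mathcal F_H$. Then $|\mathcal F|\le\kappa$.

Let $h\in\kappa^{\mathbb N}$, and let $I_1,I_2,\dots$ be pairwise disjoint finite intervals. Some $H\in\mathcal H$ contains the finite set $h(I_i)$ for infinitely many $i$. The elements of $S_H^{\mathbb N}$ that coincide with $h$ on infinitely many of the $I_i$ then form a dense $G_\delta$ set. This set meets $\mathcal F_H$.

$iii)\Rightarrow i)$. Take one-point intervals.

Since $\mathfrak c^{\aleph_0}=\mathfrak c$, the cardinal $\mathfrak c$ is guessing. So $\theta$ exists, and $\operatorname{non}(\mathcal M)\le\theta\le\mathfrak c$.

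Suppose that $\kappa$ has countable cofinality. Any family of at most $\kappa$ sequences is an increasing union of families $\mathcal F_k$ of cardinality less than $\kappa$. Choosing $h(k)\notin\{\xi(k):\xi\in\mathcal F_k\}$ shows that $\kappa$ is not guessing.

Finally, countable subsets of $\aleph_{n+1}$ are bounded. By induction on $n$, there is thus a family of at most $\aleph_n$ countable subsets of $\aleph_n$ such that every countable subset lies in one of them. If $\operatorname{non}(\mathcal M)=\aleph_n$, this cardinal satisfies $ii)$, and so equals $\theta$. □

*Proof of Proposition 4.* Split $\mathbb N$ into consecutive intervals $I_k$ of lengths $m_k$. For each $k$, identify the set $\mathbb N$ of values with the countable set $\mathbb N^{I_k}$.

Given $S\in\mathcal S$, choose elements $s_i\in\mathbb N^{I_k}$, for $i\in I_k$, such that $S(k)\subset\{s_i:i\in I_k\}$. Put $\xi_S(i)=s_i(i)$. By (B), some $\eta\in\mathbb N^{\mathbb N}$ agrees with each $\xi_S$ at only finitely many places.

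Let $h(k)=\eta|_{I_k}$. If $h(k)\in S(k)$, then $\eta$ and $\xi_S$ agree at a point of $I_k$. This happens for only finitely many $k$. □
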